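# Auxiliary Feedback Changes the Regret Exponent: Minimax Rates under Heteroscedastic and Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandits with a continuum of actions in which each reward arrives with auxiliary feedback that the learner can neither choose nor see in advance. Existing methods subtract a linear function of this feedback from the reward and gain a constant factor. We let the reward depend on the feedback through an unknown smooth function that varies with the action. We determine the minimax regret up to logarithmic factors for all dimensions, smoothness levels, residual noise levels, and numbers of extra auxiliary samples. The feedback can change the exponent of the regret. For example, suppose the reward is an $s$-smooth function of a $d$-dimensional action and $q$ exogenous signals of unknown distribution. Then regret $\widetilde O(\sqrt T)$ is attainable, without extra samples, if and only if $4s^2\ge d(d+q)$. Our lower bound shows that learned control variates, shared among nearby actions, are a rate-optimal way to use the feedback.

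## 1 Introduction

A learner that optimizes an $\alpha$-smooth function of $d$ variables from noisy rewards has minimax regret of order $T^{(\alpha+d)/(2\alpha+d)}$, up to logarithms (Kleinberg, 2004; Scarlett et al., 2017; Liu et al., 2021). Most of this regret is spent on averaging out noise. In many applications, the causes of the noise are recorded together with the reward.

Consider a plant operator who fixes the settings of a cooling system each morning. In the evening, the operator sees the day's efficiency (reward) and the day's temperature and load (auxiliary feedback). Settings, temperature, and load nearly determine the efficiency, but the relationship is unknown and nonlinear. The operator also cannot test two settings on the same day.

Verma et al. (2023) introduced auxiliary feedback for parameterized bandits. They assume Gaussian noise with a correlation $\rho$ common to all actions, and use the feedback as a linear control variate to shrink confidence widths by about $\sqrt{1-\rho^2}$. The mean of the feedback must be known or estimated from additional data. They leave heteroscedastic and non-Gaussian noise open. In that generality, the dependence between reward and feedback is an unknown function, and learning it competes with learning the reward. This leads to our question:

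***What is the smallest regret attainable with auxiliary feedback, and when is the gain more than a constant factor?***

We answer it for smooth problems. Suppose, for instance, that the reward is an $s$-smooth function of the action and of $q$ signals with a known distribution. The minimax regret is then

$$
\widetilde\Theta\Big(1+T^{\,1-\frac{s}{2s+d}\left(1+\frac{2s}{d+q}\right)}\Big).
$$

The factor $1+2s/(d+q)$ in the exponent is the contribution of the feedback. Theorem 1 gives the upper bound for arbitrary smoothness levels and residual noise. Theorem 2, our main technical result, gives the matching lower bound. It must exclude algorithms that compare rounds whose feedback nearly coincides. Such comparisons can be almost noiseless, and in a special case they beat the rate above (Proposition 1).

Theorem 3 gives the minimax regret when the distribution of the feedback is unknown and varies with the action. If the feedback explains the reward noise, the exponent improves without extra samples exactly when this distribution is smoother in the action than the mean reward is. Theorem 4 treats a learner that does not know how informative the feedback is.

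### 1.1 Related work

**Side Information:** Contexts are seen before acting. Kirschner and Krause (2019) study contexts known only in distribution, including the case in which they are revealed afterwards. Their bounds scale like those of ordinary linear or kernel bandits. In Toscano-Palmerin and Frazier (2022), the learner selects the random input, which ours cannot do.

**Auxiliary Feedback:** Control variates are used for finitely many arms by Verma and Hanawal (2021), Ji et al. (2025), and Verma et al. (2026). The works closest to ours are Verma et al. (2023) and Huang et al. (2026). The latter treats kernel bandits with a fixed Gaussian covariance and an offline estimate of the auxiliary mean. These methods apply linear corrections, which leave the order of the regret unchanged at a fixed nonsingular covariance.

**Nonparametric Control Variates:** Subtracting a learned approximation gives the optimal rate $n^{-1/2-s/q}$ for a single integral (Bakhvalov, 1959). See also Oates et al. (2017) and Leluc et al. (2025). Our algorithm uses this idea. Sharing information among related integrals is also known (Heinrich and Sindambiwe, 1999; Chen et al., 2024). Heinrich and Sindambiwe obtain sharp rates when the integration variable can be chosen. Their multilevel method reuses one input at several parameters, and their rates are faster than those possible here.

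**Smooth Bandits:** The noiseless rate and the dependence on unexplained noise are known (Bull, 2011; Scarlett et al., 2017; Iwazaki and Takeno, 2025). They account for two of the terms in our formula.

## 2 Problem setting

Let $\mathcal X=[0,1]^d$ and $\mathcal W=[0,1]^q$, where $d,q\ge1$. In round $t$, the learner selects $x_t\in\mathcal X$. It then observes a fresh pair $(y_t,w_t)\in\mathbb R\times\mathcal W$ whose law depends only on $x_t$. Write $f(x)=\mathbb E_x[y]$, let $\nu_x$ be the law of $w$ at action $x$, and put $\nu_x(\psi)=\int\psi\,d\nu_x$. For a horizon $T\ge2$, the regret is

$$
\mathfrak R_T=\sum_{t=1}^T\Big(\max_x f(x)-f(x_t)\Big).
$$

Fix $B\ge2$. For $\beta>0$, a continuous function $\psi$ on a unit cube belongs to $\mathcal H^\beta$ if $|\psi|\le B$ and, on every axis-parallel subcube of side $h$, it is uniformly within $Bh^\beta$ of a polynomial of degree at most $\lfloor\beta\rfloor$. For suitable $B$, this class contains any given Hölder ball or Matérn RKHS ball of smoothness $\beta$.

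Given $\alpha,r,s>0$ and $\tau\in[0,1]$, we assume the following.

- **(A1)** $f\in\mathcal H^\alpha$.
- **(A2)** There is an unknown $\varphi$ with $\varphi(\cdot,w)\in\mathcal H^r$ for all $w$, and with $\varphi(x,\cdot)\in\mathcal H^s$ and $\mathrm{Var}_x(y-\varphi(x,w))\le\tau^2$ for all $x$.
- **(A3)** Each $\nu_x$ has a density with values in $[1/B,B]$.

The residual variance $\tau^2$ takes the place of $(1-\rho^2)\sigma^2$ in the Gaussian model. The reward noise may be heavy-tailed, and its shape and its dependence on $w$ may change with the action. It may even be uncorrelated with $w$.

Constants $C$ may change from line to line. They depend only on $d,q,B$ and the smoothness levels, and never on $T$ or $\tau$. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log T$. Define

$$
a=\frac d\alpha,\qquad b=\frac dr,\qquad c=\frac qs,\qquad
\kappa=\min\left\{\frac{(2+a)(b+c)}{2+b+c},\ a+\frac{2c}{2+c}\right\},
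$$

$$
\Delta_T=\max\left\{T^{-1},\ T^{-1/a},\ (\tau^2/T)^{1/(2+a)},\ T^{-1/\kappa}\right\}. \tag{1}
$$

## 3 Known auxiliary feedback distribution

In this section, the learner is given $(\nu_x)_{x\in\mathcal X}$. Let $\mathfrak R_T^\star$ be its minimax expected regret under (A1)–(A3).

### 3.1 Control variates

For any bounded function $G$ chosen before a play of $x$, the *hybrid reward*

$$
z=y-G(w)+\nu_x(G) \tag{2}
$$

has mean $f(x)$. The choice $G=\varphi(x,\cdot)$ gives variance at most $\tau^2$. An error in $G$ adds variance and no bias, so $\varphi$ can often be learned much less accurately than $f$.

### 3.2 Auxiliary feedback as learned control variates

To keep the regret small, all learning must use actions that are still plausible. The first lemma supplies interpolation nodes inside an arbitrary set. It applies the barycentric spanners of Awerbuch and Kleinberg (2004) in each cell of a grid.

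**Lemma 1.** *Let $\varnothing\ne A\subseteq\mathcal X$, $\beta>0$, and $\varepsilon\in(0,1]$. There are a set $\mathcal N(A,\beta,\varepsilon)\subseteq A$ of at most $C\varepsilon^{-d/\beta}$ nodes and weights $\lambda(x,x')$ such that, for all $x\in A$ and $\psi\in\mathcal H^\beta$,*

$$
\sum_{x'}\lambda(x,x')=1,\qquad \sum_{x'}|\lambda(x,x')|\le C,\qquad
\Big|\psi(x)-\sum_{x'}\lambda(x,x')\psi(x')\Big|\le C\varepsilon,
$$

*where the sums run over the nodes.*

The next lemma learns the dependence at one action. Put $F_x(w)=f(x)+\varphi(x,w)-\nu_x(\varphi(x,\cdot))$, and let $J$ be a positive integer.

**Lemma 2.** *From $CJ\varepsilon^{-c}$ plays of $x$, one can construct $\widehat F_x$ with $|\widehat F_x|\le3B$ such that, with probability at least $1-C\varepsilon^{-c}e^{-J/8}$,*

$$
\int_{\mathcal W}(\widehat F_x-F_x)^2\,dw\le C(\tau^2+\varepsilon^2).
$$

To estimate $f$ on $A$ to accuracy of order $\Delta$, we use two nested sets of nodes,

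$$
\mathcal N_f=\mathcal N(A,\alpha,\Delta),\qquad \mathcal N_\varphi=\mathcal N(\mathcal N_f,r,\varepsilon),
$$

with weights $\lambda_f$ and $\lambda_\varphi$. The control variate for $x\in\mathcal N_f$ is

$$
G_x=\sum_{x'\in\mathcal N_\varphi}\lambda_\varphi(x,x')\widehat F_{x'}. \tag{3}
$$

**Lemma 3.** *We always have $|G_x|\le C$. If the bound of Lemma 2 holds throughout $\mathcal N_\varphi$, a fresh hybrid reward at any $x\in\mathcal N_f$ has variance at most $C(\tau^2+\varepsilon^2)$.*

Up to logarithms, learning these control variates takes $\min\{\Delta^{-a},\varepsilon^{-b}\}\varepsilon^{-c}$ plays. Averaging out their errors takes $\Delta^{-a}\varepsilon^2/\Delta^2$ plays. We balance the two costs by choosing

$$
\varepsilon=\Delta^\theta,\qquad \theta=\max\left\{\frac{2+a}{2+b+c},\ \frac2{2+c}\right\}.
$$

This $\theta$ solves $\min\{(2+b+c)\theta,\ a+(2+c)\theta\}=2+a$, so

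$$
\min\{a,b\theta\}+c\theta=2+a-2\theta=\kappa. \tag{4}
$$

### 3.3 Smooth bandits with known auxiliary feedback distribution

> **PE-AF: Phased Elimination with Auxiliary Feedback**
>
> Set $A=\mathcal X$ and $J=\lceil C\log T\rceil$. For $\Delta=1,\frac12,\frac14,\dots$, while $\Delta\ge1/T$ and rounds remain:
>
> 1. Set $\varepsilon=\Delta^\theta$ and construct $\mathcal N_f$ and $\mathcal N_\varphi$.
> 2. Apply Lemma 2 at each node of $\mathcal N_\varphi$, and form the control variates (3).
> 3. Play each $x\in\mathcal N_f$ in $J$ blocks of $\lceil(\tau^2+\varepsilon^2)/\Delta^2\rceil$ rounds. Let $\widehat z_x$ be the median of the block averages of (2).
> 4. For $x\in A$, set $\widehat f(x)=\sum_{x'}\lambda_f(x,x')\widehat z_{x'}$.
> 5. Keep only those $x\in A$ with $\widehat f(x)\ge\sup_A\widehat f-2C_0\Delta$.
>
> Use any action of $A$ in the remaining rounds.

Here $C_0$ is the constant in (5) below.

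**Theorem 1.** *Under (A1)–(A3), PE-AF satisfies $\mathbb E[\mathfrak R_T]\le C\,T\Delta_T\log^2T$.*

The proof counts the plays of each phase using (4). The next result shows that no other use of the feedback gives a better rate.

**Theorem 2.** *For all $d,q\ge1$, $\alpha,r,s>0$, and $\tau\in[0,1]$,*

$$
\mathfrak R_T^\star\ge\frac{T\Delta_T}{C\log^CT}.
$$

*This holds even when $w$ is uniform for every action. Hence $\mathfrak R_T^\star=\widetilde\Theta(T\Delta_T)$.*

The second and third terms of (1) are the costs of noiseless search and of unexplained noise. The last term is the cost of learning what the feedback explains. The first expression in $\kappa$ applies when nearby actions should share a control variate, and the second when each node should learn its own. Both are smaller than $2+a$. Thus, for $\tau=0$, the exponent improves for every finite $q$ and every positive smoothness.

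The usual lower bound for integration uses disjoint bumps with random coefficients. That construction fails here, because two actions observed within one bump can be compared exactly. The following result shows that such comparisons can change the rate.

**Proposition 1.** *Let $q=1$, $\frac12<s<1$, $a<c$, and $\tau=0$. If neither $\varphi$ nor $\nu_x$ depends on $x$, then expected regret $\widetilde O(1+T^{1-2/(a+c)})$ is attainable.*

In this range, $(a+c)/2<\kappa$ for every $b\ge0$.

To prove Theorem 2, we draw $\varphi$ from a smooth Gaussian field in action and feedback jointly. The information about a hidden peak of $f$ is then the least squared Sobolev norm of a function that imitates the peak at the observed points. We bound this norm through a product of inverse distances between those points. Its expectation is controlled because the learner cannot sample densely near most of the possible peaks. Full proofs are in the supplementary material.

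## 4 Estimated auxiliary feedback distribution

Now $\nu_x$ is unknown. The learner may draw up to $M\ge0$ extra samples of $w$, at actions of its choice, without reward or regret. For $0<\gamma<\infty$, we add one assumption.

- **(A4)** For every measurable $\psi:\mathcal W\to[-1,1]$, the map $x\mapsto\nu_x(\psi)$ belongs to $\mathcal H^\gamma$.

We let $\gamma=0$ mean that no such assumption is made, and $\gamma=\infty$ mean that $\nu_x$ does not depend on $x$. Put $p=d/\max\{\alpha,\gamma\}$, and let $\mathfrak R^\star_{T,M}$ be the minimax expected regret. Constants do not depend on $M$.

### 4.1 Approximate control variates

Introduce a third set of nodes, $\mathcal N_\nu=\mathcal N(\mathcal N_f,\gamma,\Delta)$, with weights $\lambda_\nu$. For $\gamma=0$, take all of $\mathcal N_f$ with identity weights. For $\gamma=\infty$, take one node with weight one. In every case, $|\mathcal N_\nu|\le C\Delta^{-p}$.

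Let $\widehat\nu_{x'}$ be the empirical law of $J\lceil\Delta^{-2}\rceil$ fresh auxiliary samples at $x'\in\mathcal N_\nu$. These come from the extra budget while it lasts, and from ordinary plays afterwards. In (2), replace $\nu_x(G_x)$ by

$$
\widehat m_x=\sum_{x'\in\mathcal N_\nu}\lambda_\nu(x,x')\,\widehat\nu_{x'}(G_x).
$$

**Lemma 4.** *With probability at least $1-2|\mathcal N_f|^2e^{-J}$, we have $|\widehat m_x-\nu_x(G_x)|\le C\Delta$ for all $x\in\mathcal N_f$.*

### 4.2 Smooth bandits with estimated auxiliary feedback distribution

**Theorem 3.** *Under (A1)–(A4), for every $\gamma\in[0,\infty]$ and $M\ge0$,*

$$
\mathfrak R^\star_{T,M}=\widetilde\Theta\left(T\Delta_T+\frac{T}{(T+M)^{1/(2+p)}}\right).
$$

For $\tau=0$ and $M=0$, the exponent is smaller than the ordinary one if and only if $\gamma>\alpha$. In particular, exogenous feedback helps even when its distribution must be learned from the bandit rounds alone.

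**Remark 1.** A constant number of extra samples per round never changes the exponent. The rate for a known distribution is reached when $T+M$ is of order $\Delta_T^{-(2+p)}$, up to logarithms.

So far, the algorithm has used $r$, $s$, and $\tau$. For bounded rewards, it can select its control variates from the data.

**Theorem 4.** *Suppose that $|y|\le1$ and that the learner knows $\alpha,\gamma,B$ and an upper bound on $r$ and $s$. A single algorithm attains*

$$
\mathbb E[\mathfrak R_T]=\widetilde O\left(\mathfrak R^\star_{T,M}+T^{d/(d+\alpha)}\right)
$$

*for all such $r,s$ and all $\tau\in[0,1]$. The constants may also depend on that upper bound.*

The additional term is absorbed when $M=0$ and $\alpha\ge d$. Moreover, (A2) always holds here with $\varphi=0$ and $\tau=1$, so this algorithm keeps the ordinary rate when the feedback is useless.

## 5 Examples

**Equal smoothness:** Let $\alpha=r=s$ and $\tau=0$. Then $\kappa>a$ and

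$$
\frac1\kappa=\frac{s}{2s+d}\left(1+\frac{2s}{d+q}\right).
$$

With $\gamma=\infty$ and $M=0$, the minimax regret is $\widetilde\Theta(\sqrt T+T^{1-1/\kappa})$. It is $\widetilde O(\sqrt T)$ exactly when $\kappa\le2$, that is, when $4s^2\ge d(d+q)$.

*Table 1: Minimax exponents of $T$ for $\alpha=r=s$.*

| $(s,d,q)$ | Ordinary noisy bandit | $\tau=0$, unknown $\nu$ ($\gamma=\infty$, $M=0$) | $\tau=0$, known $\nu$ |
|---|---|---|---|
| $(1,1,1)$ | $2/3$ | $1/2$ | $1/3$ |
| $(1,2,1)$ | $3/4$ | $7/12$ | $7/12$ |
| $(1,2,2)$ | $3/4$ | $5/8$ | $5/8$ |
| $(2,1,1)$ | $3/5$ | $1/2$ | $0$ |

**Kernel bandits:** Theorems 1–3 remain true when $f$ ranges over a Matérn RKHS ball of smoothness $\alpha$. The mean rewards in our lower bounds are small affine functions, or single bumps of height $\Delta$ and width $h$. The latter have RKHS norm $O(\Delta h^{-\alpha})$, which can be made as small as needed.

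**Unexplained noise:** For fixed $\tau>0$ and known $\nu_x$, the third term of (1) eventually dominates. The learner then has the rate it would have if $\varphi$ were known. A gain in the exponent requires $\tau$ to be zero or polynomially small in $T$.

## 6 Conclusion

We have determined, up to logarithmic factors, the value of auxiliary feedback in smooth bandits with heteroscedastic and non-Gaussian noise. Learned and shared control variates attain it, and they can improve the regret exponent without additional data. Our analysis needs feedback with a density bounded above and below on a cube, and it does not track how the constants grow with the dimensions. Unbounded feedback, contexts, and the exact rate for action-independent $\varphi$ are not settled here.

## A Supplementary material

### A.1 Proofs related to auxiliary feedback

**Proof of Lemma 1.** Partition $\mathcal X$ into $\lceil\varepsilon^{-1/\beta}\rceil^d$ equal cubes. For a cube $Q$ meeting $A$, consider the restrictions to $A\cap Q$ of polynomials of degree at most $\lfloor\beta\rfloor$. Let $P_1,\dots,P_k$ be a basis of this space, so that $k\le C$.

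Choose $x_1,\dots,x_k\in A\cap Q$ for which $|\det(P_i(x_j))|$ is at least half its supremum, which is positive and finite. Cramer's rule gives weights $|\lambda(x,x_j)|\le2$ with $P(x)=\sum_j\lambda(x,x_j)P(x_j)$ for every such polynomial $P$ and every $x\in A\cap Q$. Nodes of other cubes get weight zero. Taking $P=1$ shows that the weights sum to one. Taking $P$ to be the approximant of $\psi$ on $Q$ bounds the error by $(1+2k)B\varepsilon$. ∎

**Proof of Lemma 2.** Fix points in the interior of the unit cube at which interpolation by polynomials of degree at most $\lfloor s\rfloor$ is uniquely solvable. By continuity, they have small disjoint neighborhoods $V_1,\dots,V_k$ with the following property. For any choice of one point from each $V_i$, interpolation is uniquely solvable, and the interpolant is bounded on the unit cube by $C$ times the largest absolute data value.

Partition $\mathcal W$ into cubes $Q$ of side $\ell=1/\lceil\varepsilon^{-1/s}\rceil$, and let $V_{Q,i}$ be the rescaled copy of $V_i$ in $Q$. By (A3), $\nu_x(V_{Q,i})\ge\ell^q/C$. Put $\xi=y-F_x(w)$ and $\tau_Q^2=\sum_i\mathbb E_x[\xi^2\mid w\in V_{Q,i}]$. Since $\mathbb E_x[\xi^2]\le\tau^2$,

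$$
\sum_Q\ell^q\tau_Q^2\le C\tau^2.
$$

Consider an infinite sequence of plays of $x$. The subsequences that land in the disjoint sets $V_{Q,i}$ are independent i.i.d. sequences. Let $P_{Q,j}$ interpolate the $j$-th observations in $V_{Q,1},\dots,V_{Q,k}$. By Markov's inequality, their residuals are all at most $2\tau_Q$ in absolute value with probability at least $3/4$. On that event,

$$
\sup_Q|P_{Q,j}-F_x|\le C(\tau_Q+\varepsilon).
$$

On $Q$, let $\widehat F_x$ be the pointwise median of $P_{Q,1},\dots,P_{Q,J}$, clipped to $[-3B,3B]$. By Hoeffding's inequality, it satisfies the same bound except with probability $e^{-J/8}$.

By a Chernoff bound, each $V_{Q,i}$ receives $J$ observations within $CJ\ell^{-q}$ plays except with probability $e^{-J/4}$. If some set does not, return zero. A union bound and integration over the cubes finish the proof. ∎

**Proof of Lemma 3.** Boundedness follows from Lemma 1 and the clipping. Up to an additive constant, $y-G_x(w)$ equals

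$$
[y-\varphi(x,w)]+\Big[\varphi(x,w)-\sum_{x'}\lambda_\varphi(x,x')\varphi(x',w)\Big]+\sum_{x'}\lambda_\varphi(x,x')(F_{x'}-\widehat F_{x'})(w).
$$

The three standard deviations are at most $\tau$, $C\varepsilon$, and $C(\tau+\varepsilon)$. The last bound uses the upper density bound in (A3). ∎

**Proof of Lemma 4.** Condition on the functions $G_x$. Apply (A4) to $G_x/C$ and use Lemma 1 to get

$$
\Big|\nu_x(G_x)-\sum_{x'}\lambda_\nu(x,x')\nu_{x'}(G_x)\Big|\le C\Delta.
$$

The left side is zero when $\gamma\in\{0,\infty\}$. For each pair $(x,x')$, Hoeffding's inequality gives $|\widehat\nu_{x'}(G_x)-\nu_{x'}(G_x)|\le C\Delta$ except with probability $2e^{-J}$. Take a union bound and sum with the weights. ∎

### A.2 Proofs related to regret upper bounds

**Proof of Theorem 1.** On the event of Lemma 3, each block average has mean $f(x)$ and variance at most $C\Delta^2$. By Chebyshev's and Hoeffding's inequalities, $|\widehat z_x-f(x)|\le C\Delta$ except with probability $e^{-J/8}$.

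The number of phases, nodes, and cells is polynomial in $T$. For a suitable $J=O(\log T)$, Lemma 1 therefore gives, with probability at least $1-1/T$,

$$
\sup_A|\widehat f-f|\le C_0\Delta\quad\text{in every completed phase.} \tag{5}
$$

The failure event contributes at most $2B$ to the expected regret. Under (5), a maximizer of $f$ is never removed, and the actions that survive phase $\Delta$ have gap at most $4C_0\Delta$. Hence every action played during phase $\Delta$ has gap at most $C\Delta$.

By (4), that phase uses at most

$$
CJ\big(\Delta^{-a}+\Delta^{-\kappa}+\tau^2\Delta^{-2-a}\big)
$$

rounds. For $\Delta_T\le\Delta\le1$ and $k\in\{a,\kappa\}$, definition (1) gives

$$
\Delta^{1-k}\le\max\{1,\Delta_T^{1-k}\}\le T\Delta_T,\qquad \tau^2\Delta^{-1-a}\le T\Delta_T.
$$

Each of these $O(\log T)$ phases thus costs at most $CJT\Delta_T$. All later rounds have gap at most $C\Delta_T$. ∎

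**Proof of the upper bound in Theorem 3.** By Lemma 4, (5) holds with a larger $C_0$. Put $\Delta'=\Delta_T+(T+M)^{-1/(2+p)}$ and $\bar\Delta=C_1J\Delta'$. Rounds after the phases with $\Delta\ge\bar\Delta$ cost at most $CT\bar\Delta$ in total. Within those phases, only the auxiliary samples remain to be counted.

If $M\ge T$, they number at most $CJ\bar\Delta^{-2-p}\le(T+M)/2\le M$ for large $C_1$, so they are all free. If $M<T$, obtaining them through plays costs at most $CJ\Delta^{-1-p}\le CJ(T+M)\Delta'\le CJT\Delta'$ per phase. ∎

**Proof of Theorem 4.** We use the following consequence of Maurer and Pontil (2009, Theorems 4 and 10). From $n\ge2$ i.i.d. variables with a known bound $C$ and variance $v$, one can compute a radius $\varrho$ such that, with probability at least $1-Ce^{-J}$, the sample mean is within $\varrho$ of the mean and $\varrho\le C(\sqrt{vJ/n}+J/n)$.

The constructions in Lemmas 1 and 2 depend only on a degree and a cell side. Their error bounds remain valid for a larger degree and a smaller side. Fix the degrees using the known upper bound on $r$ and $s$. A *candidate* consists of dyadic cell sides in $[1/(2T),1]$ for $\mathcal N_\varphi$ and for $\mathcal W$. We also allow $\mathcal N_\varphi=\mathcal N_f$ with identity weights. There are $O(\log^2T)$ candidates.

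Replace Steps 2 and 3 as follows. For $n=2,4,8,\dots$, try every candidate whose Step 2 takes at most $n$ plays. Build its $G_x$, play each $x\in\mathcal N_f$ a further $2\lceil n/|\mathcal N_f|\rceil$ times, and compute the radius for $y-G_x(w)$. Accept the first candidate whose radii are all at most $\Delta$. Let $\widehat z_x$ be its sample mean plus $\widehat m_x$.

At most $T$ radii are ever computed, and Lemma 4 needs only boundedness of $G_x$. Hence (5) holds with probability at least $1-1/T$, whichever candidates are accepted.

Let $\Delta\ge\Delta_T$ and $\varepsilon=\Delta^\theta$. Then $\varepsilon^{-c}\le\Delta^{-\kappa}\le T$, so the side $\varepsilon^{1/s}$ is available up to a factor of two. The side $\varepsilon^{1/r}$ is also available unless $\varepsilon^{-b}>T\ge\Delta^{-a}$, in which case we use $\mathcal N_\varphi=\mathcal N_f$. By Lemma 3 and (4), outside an event of total probability $O(1/T)$, the phase ends at the latest once

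$$
n\ge CJ\big(\Delta^{-\kappa}+\tau^2\Delta^{-2-a}+\Delta^{-1-a}\big).
$$

The search multiplies this cost by a power of $\log T$. Repeat the two preceding regret calculations with $\Delta_T$ replaced by $\max\{\Delta_T,T^{-1/(1+a)}\}$, and compare with the lower bound in Theorem 3. ∎

**Proof of Proposition 1.** Here $y=f(x)+\varphi(w)$ up to a fixed constant. In phase $\Delta$, divide $[0,1]$ into $L=\lceil\Delta^{-c}\rceil$ equal intervals. On each, $\varphi$ varies by at most $2B\Delta$.

Play a reference node $x^\circ\in\mathcal N_f$ exactly $n=\lceil\Delta^{-(a+c)/2}\rceil\le L$ times. Until $L/(2B)$ intervals are occupied, each play occupies a new one with probability at least $1/2$. Thus, with probability at least $1/2$, the occupied intervals have mass at least $n/(2B^2L)\ge\Delta^{(c-a)/2}/C$.

Next play each $x\in\mathcal N_f$ exactly $\lceil\Delta^{(a-c)/2}\rceil$ times. With probability at least $1/C$, one of its observations shares an interval with a reference observation. Their difference is within $2B\Delta$ of $f(x)-f(x^\circ)$.

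After $O(\log T)$ repetitions, every node of every phase succeeds except with probability $1/T$. The interpolation weights sum to one, so the offset $f(x^\circ)$ does not affect elimination. A phase uses $O(\Delta^{-(a+c)/2}\log T)$ rounds, and we conclude as in Theorem 1. ∎

### A.3 An interpolation lemma

From now on, $|\cdot|$ is the maximum norm and $D=d+q$. Set $m_0=\lfloor\max\{r,s\}\rfloor+1$ and $m=m_0+D+2$. We use the Sobolev norm

$$
\|v\|^2=\sum_{|\iota|_1\le m}\|\partial^\iota v\|_{L^2}^2.
$$

We write $\|v\|_{C^j}$ for the largest supremum of a partial derivative of order at most $j$.

**Lemma 5.** *Let $0<\eta\le1$, let $\mathcal Z\subset\mathbb R^D$ be finite, and let $z_1,\dots,z_k$ be its points within distance $3$ of $z_1\in\mathcal Z$. Let $\chi$ be smooth and supported within distance $2\eta$ of $z_1$. Suppose that $|\chi|\le1$ and that its derivatives of each order $j\ge1$ are bounded by $(Cj^2/\eta)^j$. Then there is a smooth $v$, supported within distance $3$ of $z_1$ and equal to $\chi$ on $\mathcal Z$, with*

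$$
\|v\|\le(Ck)^{3k}\prod_{i=2}^k\frac1{\max\{\eta,|z_i-z_1|\}}.
$$

**Proof.** Let $U$ be the ball of radius $3$ about $z_1$. We first record a form of Kergin's (1980) interpolation. For a smooth $g$ and any $n$ points of $U$, some polynomial $P$ agrees with $g$ at those points and satisfies

$$
\|P\|_{C^m(U)}\le C^n\|g\|_{C^{n-1}}. \tag{6}
$$

For $n=1$, take a constant. Otherwise, let $z'$ be one of the points and write

$$
g(z)=g(z')+\sum_{l=1}^D(z-z')_l\,g_l(z),\qquad g_l(z)=\int_0^1\partial_lg(z'+t(z-z'))\,dt.
$$

We have $\|g_l\|_{C^{n-2}}\le\|g\|_{C^{n-1}}$. Replacing each $g_l$ by its interpolant at the other $n-1$ points proves (6) by induction.

Call $z_i$ *far* if $|z_i-z_1|\ge4\eta$, and *near* otherwise. For a far point, choose a coordinate $l$ that attains this distance, and set

$$
L_i(z)=\frac{(z-z_i)_l}{(z_1-z_i)_l}.
$$

Then $L_i(z_i)=0$ and $\|L_i\|_{C^m(U)}\le6/|z_i-z_1|$. On the support of $\chi$, we have $L_i\ge1/2$, and the derivatives of $1/L_i$ of order $j\ge1$ are at most $2(j/\eta)^j$.

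Let $\Pi$ be the product of the $L_i$, and extend $g=\chi/\Pi$ by zero. This $g$ is smooth and satisfies $\Pi g=\chi$ everywhere. By the product rule, a derivative of $g$ of order $1\le j\le k$ is a sum of at most $k^j$ terms, each bounded by $2^k(Cj^2/\eta)^j$. Hence $\|g\|_{C^j}\le(Ck)^{3k}\eta^{-j}$ for $j\le k$.

Apply (6) at the $n$ near points, which include $z_1$. The polynomial $\Pi P$ agrees with $\chi$ at the near points, and both vanish at the far points. Moreover,

$$
\|\Pi P\|_{C^m(U)}\le(Ck)^{3k}\eta^{-(n-1)}\prod_{i\text{ far}}|z_i-z_1|^{-1}.
$$

For a near point, $\eta^{-1}\le4/\max\{\eta,|z_i-z_1|\}$. Finally, multiply $\Pi P$ by a fixed smooth cutoff that is supported in $U$ and equals one within distance $2$ of $z_1$. ∎

### A.4 Proofs related to regret lower bounds

Let $\vartheta$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with the probability density proportional to $e^{-1/(1-4t^2)}$ on $(-1/2,1/2)$. It takes values in $[0,1]$, vanishes outside $(-1,1)$, and satisfies

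$$
\vartheta(0)=1,\qquad\sum_{i\in\mathbb Z}\vartheta(t-i)=1,\qquad|\vartheta^{(j)}|\le(Cj^2)^j\quad(j\ge1).
$$

The last inequality is the standard derivative bound for this mollifier. Put $\psi(x)=\prod_l\vartheta(x_l)$.

When $1/(2h)$ is an integer, divide $\mathcal X$ into $N=(2h)^{-d}$ cubes with interiors $Q_j$ and centers $x^j$. Define

$$
f_0=0,\qquad f_j(x)=\Delta\,\psi((x-x^j)/h).
$$

Let $T_j$ count the plays in $Q_j$. Under $f_j$, the regret is at least $\Delta(T-T_j)$.

We will use the following scaling fact. Suppose the derivatives of $g$ up to order $\lfloor\beta\rfloor+1$ are bounded by one. By Taylor's theorem, on a cube of side $t$, the function $g(\cdot/h)$ is within

$$
C\min\{1,(t/h)^{\lfloor\beta\rfloor+1}\}\le C(t/h)^\beta \tag{7}
$$

of a polynomial of degree at most $\lfloor\beta\rfloor$. In particular, $f_j\in\mathcal H^\alpha$ whenever $\Delta\le h^\alpha/C$.

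**Proof of Theorem 2.** Fix a policy. Let $w$ be uniform, and take $\Delta=h^\alpha/C$ throughout. It suffices to treat each term of (1) separately.

*The three classical terms.* First let $y=f(x)$. For $h=1/4$, the first action misses some $Q_j$ with probability at least $1/2$, which gives constant regret. For $4T\le N\le CT$, some $Q_j$ is never visited under $f_0$ with probability at least $3/4$. The same then holds under $f_j$, which gives regret at least $T^{1-1/a}/C$.

For $\tau>0$, add independent $N(0,\tau^2)$ noise, and take $h\asymp(\tau^2/T)^{1/(2\alpha+d)}$ with $N\ge16$. Choose $j$ with $\mathbb E_0[T_j]\le T/N$. The divergence between the histories under $f_0$ and $f_j$ is at most $T\Delta^2/(2N\tau^2)$, which is at most $1/8$ for a suitable constant in $\Delta$. Markov's and Pinsker's inequalities give $\mathbb P_j(T_j\le T/2)\ge1/2$, so the expected regret is at least $T\Delta/4$.

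It remains to obtain the term $T^{-1/\kappa}$. We may assume that $T$ is large.

*Step 1: Scales.* Let $\Lambda=\lceil\log T\rceil$ and $\delta=(T\Lambda^K)^{-1/\kappa}$, where $K$ is a large constant chosen last. No constant $C$ below depends on $K$ once $T$ is large enough. Choose

$$
\varepsilon=\delta^\theta,\qquad h\asymp\delta^{1/\alpha},\qquad H=\max\{h,\varepsilon^{1/r}\},\qquad\ell\asymp\varepsilon^{1/s},\qquad\eta=h/H,
$$

with $1/(2h)$ and $L=1/\ell$ integers. Then $\Delta\asymp\delta$, and (4) gives

$$
\mu:=TH^d\ell^q\asymp\Lambda^{-K},\qquad Th^d\Delta^2/\varepsilon^2\asymp\Lambda^{-K}. \tag{8}
$$

We use the rescaled observations $u_t=w_t/\ell$ and $z_t=(x_t/H,u_t)$.

*Step 2: A random dependence.* Let $Z$ be the centered stationary Gaussian field on $\mathbb R^D$ with spectral density $(2\pi)^{-D}/\sum_{|\iota|_1\le m}\omega^{2\iota}$. Its reproducing kernel Hilbert space is the Sobolev space with norm $\|\cdot\|$. By Sobolev embedding, its paths are $C^{m_0}$.

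For a function $v$ on $\mathbb R^D$, write $\bar v(x)=L^{-q}\int_{[0,L]^q}v(x,u)\,du$. Set

$$
\varphi(x,w)=\frac\varepsilon\Lambda\Big(Z(x/H,w/\ell)-\bar Z(x/H)\Big),\qquad y=f_j(x)+\varphi(x,w).
$$

For every realization of $Z$, the mean reward is $f_j$ and the residual variance is zero.

By Fernique's theorem, the $C^{m_0}$ norm of $Z$ on a unit cube has a Gaussian tail. The rescaled domain is covered by at most $CT/\mu\le T^2$ unit cubes. Hence, with probability $1-o(1)$, this norm is at most $C\sqrt\Lambda$ on the whole domain. Call such a $Z$ *good*. Since $H^r\ge\varepsilon$ and $\ell^s\asymp\varepsilon$, (7) shows that every good $Z$ satisfies (A2) when $T$ is large.

Let $\mathbb P_j$ denote probability under $f_j$, including the draw of $Z$.

*Step 3: A peak with a lightly sampled neighborhood.* Let $k_1$ be the least integer with $2^{k_1}\eta\ge4$, so that $k_1\le C\Lambda$. Around each center, define the shells

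$$
S_{j,0}=Q_j,\qquad S_{j,k}=\{x:2^{k-1}h\le|x-x^j|<2^kh\}\quad(1\le k\le k_1).
$$

Give shell $k$ the cap

$$
n_k=\big\lfloor20(k_1+1)2^{kd}T/N\big\rfloor\le C\Lambda TH^d(2^k\eta)^d. \tag{9}
$$

An action lies in $S_{j,k}$ for at most $2^{kd}$ indices $j$. In any run, at most $N/20$ indices therefore have a shell whose number of plays exceeds its cap. Fix $j$ for which no cap is exceeded with $\mathbb P_0$-probability at least $0.95$.

Call a round *local* if its action lies in one of these shells, and write $k(t)$ for its shell. Stop the run after seeing $(x_t,w_t)$, but before seeing $y_t$, if including round $t$ would do either of the following:

- exceed a cap;
- give some local round at least $\Lambda$ other local rounds whose $u$-values are within distance $6$ of its own.

We may generate the local $u$-values in advance. For each shell $k$, draw a list of $n_k$ independent uniform points of $[0,L]^q$, and use the next entry whenever that shell is played. This does not change the law of the run.

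The lists have $n=\sum_kn_k\le C\Lambda TH^d$ entries in total, so $n\ell^q\le C\Lambda\mu=o(1)$. A union bound shows that the second condition occurs among these entries with probability at most $n(Cn\ell^q)^\Lambda=o(1)$. Thus the event $E$ that the run is not stopped satisfies

$$
\mathbb P_0(E)\ge0.95-o(1). \tag{10}
$$

On $E$, we have $T_j\le n_0\le T/2$, because $N$ grows polynomially in $T$.

*Step 4: Divergence as an interpolation cost.* Let $\mathbb Q_0$ and $\mathbb Q_j$ be the laws of the stopped history, with $Z$ integrated out. Below, $t$ ranges over its completed rounds. Define

$$
\Gamma=\min\Big\{\|v\|^2:\ v(z_t)-\bar v(x_t/H)=\psi((x_t-x^j)/h)\text{ for all }t\Big\}.
$$

We claim that

$$
\mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_j)=\frac{\Lambda^2\Delta^2}{2\varepsilon^2}\,\mathbb E_0[\Gamma]. \tag{11}
$$

Almost surely, the $u_t$ are distinct interior points of $[0,L]^q$. The functionals $v\mapsto v(z_t)-\bar v(x_t/H)$ are then linearly independent, as one sees by testing functions supported near one $u_t$ with zero integral in $u$. Let $\Sigma=RR^\top$ be the Cholesky factorization of their Gram matrix in the Sobolev space. Put $Y_t=\Lambda y_t/\varepsilon$ and $\zeta_t=\Lambda f_j(x_t)/\varepsilon$.

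Given the past, the law of $(x_t,w_t)$ depends on neither $Z$ nor the hypothesis. Ordinary Gaussian conditioning therefore applies. Given the past and $(x_t,w_t)$, the innovation $(R^{-1}Y)_t$ is $N(0,1)$ under $\mathbb P_0$ and $N((R^{-1}\zeta)_t,1)$ under $\mathbb P_j$.

Stopping is decided before $y_t$ is seen, so the chain rule gives the divergence $\frac12\mathbb E_0[\zeta^\top\Sigma^{-1}\zeta]$. This quadratic form is the least squared norm of a function on which the functionals take the values $\zeta_t$. That proves (11).

*Step 5: Constructing an interpolant.* In rescaled coordinates, split the peak into the pieces

$$
\chi_i(x,u)=\psi\Big(\frac{x-x^j/H}\eta\Big)\prod_{l=1}^q\vartheta(u_l/\eta-i_l),\qquad i\in\mathbb Z^q.
$$

Their sum at $z_t$ is $\psi((x_t-x^j)/h)$. Discard the pieces that vanish at every $z_t$. For each remaining piece, choose an *anchor* $z_t$ at which it is nonzero. Every anchor has $x_t\in Q_j$ and serves at most $2^q$ pieces.

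Apply Lemma 5 to each piece, with its anchor in the role of $z_1$, to obtain $v_i$. All observations within distance $3$ of an anchor are local, so there are at most $\Lambda$ of them. The factor $(Ck)^{3k}$ is thus at most $\Lambda^{Ck}$.

The sum $v=\sum_iv_i$ has the required values at all $z_t$. By the second stopping condition, at most $2^q\Lambda$ of the supports overlap at any point. Hence $\|v\|^2\le2^q\Lambda\sum_i\|v_i\|^2$.

We next remove the mean of $v$. Since $n=o(L^q)$, at least half of the open unit cells of $[0,L]^q$ contain no local $u_t$. Placing equal smooth bumps in these cells gives a function $v_0(u)$ that vanishes at every local $u_t$, has average one on $[0,L]^q$, and satisfies $\|v_0\|^2\le CL^q$. By Cauchy–Schwarz, $\|\bar v\|^2\le L^{-q}\|v\|^2$. Therefore

$$
v'(x,u)=v(x,u)-\bar v(x)v_0(u)
$$

satisfies $\overline{v'}=0$ and $\|v'\|\le C\|v\|$. It agrees with $v$ at every observation, because $v_0$ vanishes in local rounds and $\bar v$ vanishes in the others. Thus $\Gamma\le C\|v\|^2$.

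If $z_t$ is an anchor and $t'$ is a local round in shell $k$, then

$$
\max\{\eta,|z_{t'}-z_t|\}\ge\tfrac14\max\{2^k\eta,|u_{t'}-u_t|\}.
$$

Write $\omega_k(u)=\mathbf 1\{|u|\le3\}\max\{2^k\eta,|u|\}^{-2}$. Combining the preceding bounds gives

$$
\Gamma\le\Lambda^C\sum_{t:\,x_t\in Q_j}\ \prod_{\substack{t'\ne t\\ t'\text{ local}}}\Big(1+\Lambda^C\omega_{k(t')}(u_{t'}-u_t)\Big). \tag{12}
$$

*Step 6: The expected cost.* The right side of (12) can only increase when we include the unused entries of the lists. After this enlargement, it no longer depends on the policy, and all its points are independent.

Bounding $|u|$ from below by the absolute value of its first coordinate gives $\int\omega_k\le C/(2^k\eta)$. Since $d\ge1$ and $2^k\eta\le8$, (9) yields

$$
\sum_{k=0}^{k_1}n_k\ell^q\int\omega_k\le C\Lambda\mu\sum_{k=0}^{k_1}(2^k\eta)^{d-1}\le C\Lambda^2\mu.
$$

Condition on one entry of list $0$, use the independence of the other entries, and apply $1+t\le e^t$. For $K$ large, we obtain

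$$
\mathbb E_0[\Gamma]\le\Lambda^Cn_0\exp(\Lambda^C\mu)\le\Lambda^CTh^d.
$$

By (8) and (11), the divergence is at most $\Lambda^{C-K}$, which is $o(1)$ for $K$ large.

*Step 7: Conclusion.* Pinsker's inequality and (10) give $\mathbb P_j(E)\ge0.95-o(1)$. With $\mathbb P_j$-probability at least $3/4$, the field $Z$ is therefore good and $T_j\le T/2$. Some fixed good realization of $Z$ then defines an admissible instance with expected regret at least

$$
\frac38T\Delta\ge\frac{T^{1-1/\kappa}}{C\Lambda^{K/\kappa}}.
$$

This is the last term of (1). ∎

**Proof of the lower bound in Theorem 3.** The instances above satisfy (A4) for every $\gamma$, and a learner can simulate their extra samples. They give the term $T\Delta_T$. Put $n=T+M$.

Suppose first that $\gamma<\infty$, and let $\beta=\max\{\alpha,\gamma\}$. Take $h\asymp n^{-1/(2\beta+d)}$ with $N\ge16$, and $\Delta=h^\beta/C$. In instance $j$, let $w$ have density $1+12f_j(x)(w_1-\frac12)$, and let $y=w_1-\frac12$.

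The mean reward is $f_j$, and (A2) holds with $\varphi=w_1$ and zero residual. For a large constant in $\Delta$, the density satisfies (A3), and (7) gives (A1) and (A4).

Let $T_j'$ count all observations in $Q_j$, including extra samples. Some $j$ satisfies $\mathbb E_0[T_j/T+T_j'/n]\le2/N$. An observation in $Q_j$ contributes at most $C\Delta^2$ to the divergence, and other observations contribute nothing. The total is at most $Cn\Delta^2/N$, which is at most $1/8$ for a suitable constant in $\Delta$. Thus $\mathbb P_j(T_j\le T/2)\ge1/2$, and the expected regret is at least $T\Delta/4\asymp Tn^{-1/(2+p)}$.

For $\gamma=\infty$, take $\Delta=n^{-1/2}/C$. Let $y=(x_1-\frac12)(w_1-\frac12)$, and give $w$ one of the two densities $1\pm12\Delta(w_1-\frac12)$. Both instances satisfy (A1)–(A4) with zero residual, and their mean rewards are $\pm\Delta(x_1-\frac12)$.

The two gaps of any action sum to $\Delta$. By Pinsker's inequality, the two histories are within total variation $1/2$. The expected regrets therefore sum to at least $T\Delta/2$, which is the claimed bound for $p=0$. ∎
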